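\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\spo}{\mathrm{SPO}}
\newcommand{\Rad}{\mathfrak{R}^{m}}
\newcommand{\ERad}{\widehat{\mathfrak{R}}_{\tilde{\mathcal{Y}}}}

\title{Smart Predict-then-Optimize with Dependent Data:\\ Risk Bounds by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the predict-then-optimize framework, a forecast is judged by the regret of the decision it produces, known as the Smart Predict-then-Optimize (SPO) loss. Liu, Xu, He and Fang \cite{source} gave two Rademacher bounds on the SPO risk of an autoregressive model trained on a stationary $\beta$-mixing sequence. Their proof, like the standard one for such bounds, passes through independent blocks, Yu's lemma, McDiarmid's inequality and union bounds. We give a proof that uses none of these. We first replace the exponential in Chernoff's method by a function that is exponential on the left and linear on the right. One short induction, based on Hoeffding's lemma and Jensen's inequality, then handles dependence and concentration together. Both bounds follow from the same inequality, with the original constants and a smaller mixing penalty. Finally, we derive calibration rates for the SPO+ surrogate under corrected hypotheses.
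\end{abstract}

\section{\scshape Introduction}
Many decisions are made by forecasting the costs of an optimization problem and solving it with the forecast in place of the truth. For linear objectives, Elmachtoub and Grigas \cite{eg} proposed to score the forecast by its decision regret, the SPO loss, and to train with a convex surrogate, the SPO+ loss. For independent data, El Balghiti et al.\ \cite{eb} proved generalization bounds and Liu and Grigas \cite{lg} proved calibration inequalities.

Costs observed over time are rarely independent. Liu, Xu, He and Fang \cite{source} therefore studied autoregression on a stationary $\beta$-mixing sequence. Their main theorem, Theorem 1 of \cite{source}, bounds the SPO risk uniformly over the hypothesis class. It carries their whole treatment of dependence, and their calibration statements are obtained by combining it with \cite{lg}.

The proof in \cite{source} invokes the Rademacher bounds of Mohri and Rostamizadeh \cite{mr}, whose argument is the simplest we know that gives these constants. That argument separates odd and even blocks by a union bound, makes the blocks independent by Yu's lemma \cite{yu}, and applies McDiarmid's inequality \cite{mcd}. It then returns from blocks to single points by convexity and symmetrizes. The data-dependent bound takes another round of Yu's lemma, McDiarmid's inequality and a union bound. Alternating blocks remain the usual route in recent work \cite{bn,hs}. Kuznetsov and Mohri \cite{km} and Barrera and Gobet \cite{bg} work instead with interleaved subsamples. However, joining $k$ subsamples by a union bound, as in \cite[Lemma 2.1]{bg}, multiplies the failure probability by $k$ and loses the constants in question.

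Our proof keeps only the convexity step and the symmetrization, and replaces the rest by one induction. It draws on several older ideas. Averaging over interleaved subsamples inside a convex function goes back to Hoeffding \cite[Section 5]{hoef}. Integrating out one variable at a time is the mechanism behind both \cite{yu} and \cite{mcd}. Convex test functions that grow more slowly than the exponential are used by Bentkus \cite{bent}, and controlling the dependence error through its mean is familiar from Rio's Fuk--Nagaev inequality \cite{rio}. What we add is a test function for which all these steps can be taken at once. The contributions are the following.
\begin{itemize}
\item We prove both inequalities of \cite[Theorem 1]{source}, with their constants. The only concentration result assumed is Hoeffding's lemma for one bounded variable.
\item The same proof lowers the mixing penalty from order $m\beta$ to order $\sqrt{m}\,\beta$ at a fixed confidence level, where $m$ is the effective sample size.
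\item We recover the calibration rates $m^{-1/4}$ and $m^{-1/2}$ under explicit hypotheses, and show that the hypotheses printed in \cite{source} for the first rate are insufficient.
\end{itemize}

Sec.~\ref{sec:pre} fixes the setting and Sec.~\ref{sec:method} introduces the method. Sec.~\ref{sec:res} states the results, and Sec.~\ref{sec:con} concludes. Appendix~\ref{app:main} proves the main theorem. Appendices~\ref{app:cal} and~\ref{app:lim} are not needed for it.

\medskip\noindent\textbf{Notation}. The feasible region $S\subset\mathbb{R}^d$ is nonempty, compact and convex, with Euclidean diameter $D_S$. Costs lie in $\mathfrak{Y}\subseteq\mathbb{R}^d$, and $\omega:=\sup_{y\in\mathfrak{Y}}\max_{w,w'\in S}y^{\top}(w-w')$ is the gap written $\omega_S(\mathfrak{Y})$ in \cite{source}. We write $\pi^mG$ for the integral of $G$ under the product measure $\pi^{\otimes m}$. A function has \emph{differences at most $c$} if changing one argument changes its value by at most $c$. As usual, all functions and suprema are assumed measurable.

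\section{\scshape Preliminaries and Problem Formulation}\label{sec:pre}
\subsection{The SPO Framework}
Fix a selection $w^*(y)\in\arg\min_{w\in S}y^{\top}w$. For a forecast $\hat y$ and a realized cost $y$, the two losses are
\[
\ell_{\spo}(\hat y,y)=y^{\top}\big(w^*(\hat y)-w^*(y)\big),\qquad
\ell_{\spo+}(\hat y,y)=\max_{w\in S}\,(y-2\hat y)^{\top}\big(w-w^*(y)\big).
\]
In particular, $0\le\ell_{\spo}\le\omega$.

\subsection{Stationary $\beta$-mixing Processes}
\begin{definition}[$\beta$-mixing]
Let $\sigma_i^j$ be the $\sigma$-algebra generated by $y_i,\dots,y_j$. For $k\ge1$, put
\[
\beta(k)=\sup_s\,\E\Big[\sup_{A\in\sigma_{s+k}^{\infty}}\big|\PP(A\mid\sigma_{-\infty}^{s})-\PP(A)\big|\Big].
\]
These coefficients are nonincreasing. The process is $\beta$-mixing if they tend to zero.
\end{definition}

\begin{assumption}\label{ass}
The cost sequence $(y_t)$ is stationary and $\beta$-mixing.
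\end{assumption}

\subsection{Problem Formulation}
Let $\HH$ be a nonempty class of predictors $f:\mathbb{R}^{d\times l}\to\mathbb{R}^d$ with memory $l$. The \emph{windows} $Z_t=(y_{t-l},\dots,y_t)$ have a common law $\pi$. Write $g_f(Z_t)=\ell_{\spo}(f(y_{t-l},\dots,y_{t-1}),y_t)$. Given $y_1,\dots,y_n$, the risk and the empirical risk are
\[
R(f)=\int g_f\,d\pi,\qquad \widehat R_n(f)=\frac1{n-l}\sum_{t=l+1}^{n}g_f(Z_t).
\]
The problem is to bound $R(f)-\widehat R_n(f)$ for all $f\in\HH$ simultaneously.

\section{\scshape Proposed Method}\label{sec:method}
\textbf{Interleaved Subsamples}. Let $n-l=mk$ with $k>l$. We split the windows into the $k$ subsamples
\[
X^j=\big(Z_{l+j},\,Z_{l+j+k},\,\dots,\,Z_{l+j+(m-1)k}\big),\qquad j=1,\dots,k.
\]
Mixing will be used only to check that each of them has the following property, with $b=\beta(k-l)$.

\begin{definition}[Separated sequence]
A sequence $(X_1,\dots,X_m)$ is \emph{$b$-separated} if, for every $i\le m$ and every bounded $h$ with differences at most $c$,
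\begin{equation}\label{eq:sep}
\E\,h(X_1,\dots,X_i)\le\E\int h(X_1,\dots,X_{i-1},x)\,\pi(dx)+cb.
\end{equation}
\end{definition}
An i.i.d.\ sample from $\pi$ is $b$-separated for every $b\ge0$.

\medskip\noindent\textbf{Test Function}. In place of the exponential we use
\[
\varphi(x)=\begin{cases}e^x,&x\le0,\\ 1+x,&x\ge0.\end{cases}
\]
Since $\varphi'(x)=\min(e^x,1)$, the function $\varphi$ is increasing, convex and $1$-Lipschitz. It satisfies $0<\varphi(x)\le e^x$ and $\varphi(1)=2$. Moreover, $\varphi\circ\log$ is concave, because its derivative at $s>0$ is $\min(1,1/s)$. The Lipschitz property lets us apply \eqref{eq:sep}, the concavity lets us apply Hoeffding's lemma, and the convexity lets us average over subsamples.

\section{\scshape Generalization Bounds and Calibration Results}\label{sec:res}
\textbf{Rademacher Complexity}. For $m$ windows $z=(z_1,\dots,z_m)$ and independent uniform signs $\epsilon_i$, set
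\[
\widehat{\mathfrak{R}}_z=\E_\epsilon\sup_{f\in\HH}\frac1m\sum_{i=1}^m\epsilon_i\,g_f(z_i),\qquad
\Rad=\int\widehat{\mathfrak{R}}_z\,\pi^{\otimes m}(dz).
\]
Both are nonnegative, since $\E_\epsilon\sup\ge\sup\E_\epsilon=0$. The quantity $\Rad$ is written $\mathfrak{R}^{m,\tilde D}_{\spo}(\HH)$ in \cite{source}. Appendix~\ref{app:lim} comments on this notation.

\subsection{Generalization Bounds for Dependent Data}
\begin{theorem}[Theorem 1 of \cite{source}]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $n=2ma+l$ with $a>l$. Let $\tilde{\mathcal{Y}}$ be either $m$ i.i.d.\ windows of law $\pi$ or a fixed one of the observed subsamples $X^j$ with $k=2a$. For $i=1,2$, let $\delta_i<1$ satisfy $\delta_i':=\delta_i-2m\beta(a-l)>0$. With probability at least $1-\delta_1$, every $f\in\HH$ satisfies
\begin{equation}\label{eq:one}
R(f)\le\widehat R_n(f)+2\Rad+\omega\sqrt{\frac{\log(2/\delta_1')}{2m}}.
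\end{equation}
With probability at least $1-\delta_2$, every $f\in\HH$ satisfies
\begin{equation}\label{eq:two}
R(f)\le\widehat R_n(f)+2\ERad+3\omega\sqrt{\frac{\log(4/\delta_2')}{2m}}.
\end{equation}
\end{theorem}

The condition $\delta_2>4m\beta(a-l)$ imposed in \cite{source} is not needed. The proof applies to any loss class with values in an interval of length $\omega$, and it gives the following sharper statement.

\begin{corollary}[Smaller mixing penalty]\label{cor:sharp}
Let $n-l=mk$ with $k>l$, let $0<\omega<\infty$, and let $u>0$. Each of the bounds
\[
\sup_{f\in\HH}\big[R(f)-\widehat R_n(f)\big]\le2\Rad+\omega u,\qquad
\sup_{f\in\HH}\big[R(f)-\widehat R_n(f)\big]\le2\ERad+3\omega u
\]
fails with probability at most $\frac e2e^{-2mu^2}+2mu\,\beta(k-l)$.
\end{corollary}

For example, suppose $\beta(k)=O(k^{-r})$ and fix the confidence level, so that $u\asymp m^{-1/2}$. Corollary~\ref{cor:sharp} allows $m\asymp n^{2r/(2r+1)}$, whereas Theorem~\ref{thm:main} allows $m\asymp n^{r/(r+1)}$. The former exponent also arises in the PAC-Bayes bounds of Ab\'el\`es, Clerico and Neu \cite{acn}, under an almost sure mixing condition on the loss.

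\subsection{Calibration for Two Types of Feasible Region}
Let $\hat f$ minimize the empirical SPO+ risk over $\HH$, and let $R^*$ be the least SPO risk of any predictor with memory $l$. Define $\Rad_{\spo+}$ in the same way as $\Rad$, with the SPO+ loss.

\begin{corollary}[Calibration]\label{cor:cal}
Let Assumption~\ref{ass} hold, with $n=2ma+l$, $a>l$ and $\E\|y_t\|<\infty$. Given the previous $l$ costs $x$, let $y_t$ have law $\mathcal{N}(f^*(x),s(x)^2I_d)$, where $s(x)>0$ and $f^*\in\HH$. Suppose that $\sup_{f\in\HH,\,x}\|f(x)-f^*(x)\|\le B$ and $\Rad_{\spo+}\le C'/\sqrt m$. Let $\delta<1/2$ and $\delta':=\delta-2m\beta(a-l)>0$. The following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $S$ is a bounded polyhedron with nonempty interior, and $s(x)\le M$ and $\|f^*(x)\|\le\gamma s(x)$ for all $x$, then
\[R(\hat f)-R^*\le C\big(\log(1/\delta')/m\big)^{1/4}.\]
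\item[(ii)] If $S=\{w:q(w)\le r\}$ for a $\mu$-strongly convex, $L$-smooth $q:\mathbb{R}^d\to\mathbb{R}$ with $r>\min q$, and $d\,s(x)^2\le\gamma^2\|f^*(x)\|^2$ for all $x$, then
\[R(\hat f)-R^*\le C\big(\log(1/\delta')/m\big)^{1/2}.\]
\end{enumerate}
The constant $C$ depends only on $S$, $B$, $C'$, $\gamma$, and on $M$ or $\mu,L$ respectively.
\end{corollary}

\section{\scshape Conclusions and Future Directions}\label{sec:con}
The SPO generalization bounds for $\beta$-mixing data can be proved without constructing independent blocks. With a suitable test function, (1) one induction controls both dependence and fluctuation, (2) convexity combines the subsamples at no cost, and (3) the expected and empirical Rademacher bounds become two instances of one inequality. It would be interesting to find a variance-sensitive version of the induction, since this might lead to fast rates.

\appendix
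\section{Rademacher Complexity and Proof of the Main Theorem}\label{app:main}
We use Hoeffding's lemma \cite{hoef}: if $V$ takes values in an interval of length $c$, then $\log\E e^V\le\E V+c^2/8$.

\begin{lemma}\label{lem}
If $X=(X_1,\dots,X_m)$ is $b$-separated and $G$ has differences at most $c$, then
\[
\E\,\varphi(G(X))\le\varphi\big(\pi^mG+mc^2/8\big)+mcb.
\]
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Write $X'=(X_1,\dots,X_{m-1})$ and $G'(x')=\int G(x',x)\,\pi(dx)+c^2/8$. Then
\begin{align*}
\E\,\varphi(G(X))-cb&\le\E\int\varphi(G(X',x))\,\pi(dx)&&\text{by \eqref{eq:sep}, as $\varphi$ is $1$-Lipschitz,}\\
&\le\E\,\varphi\Big(\log\int e^{G(X',x)}\,\pi(dx)\Big)&&\text{by Jensen, as $\varphi\circ\log$ is concave,}\\
&\le\E\,\varphi(G'(X'))&&\text{by Hoeffding's lemma.}
\end{align*}
The function $G'$ has differences at most $c$, and $\pi^{m-1}G'=\pi^mG+c^2/8$. Apply the induction hypothesis to $G'$ and $X'$.
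\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}}.
The theorem is trivial if $\omega$ is $0$ or $\infty$, so rescale to $\omega=1$. Let $n-l=mk$ and $b=\beta(k-l)$.

\smallskip\noindent\emph{Step 1: each $X^j$ is $b$-separated.} For $i=1$, \eqref{eq:sep} holds because the first entry has law $\pi$. For $i>1$, write the $i$-th entry as $Z_{s+k}$ and condition on $\sigma_{-\infty}^s$. This fixes the earlier entries. Replacing the conditional law $\nu$ of $Z_{s+k}$ by $\pi$ changes the integral of $h$ by at most $c\sup_A|\nu(A)-\pi(A)|$. Since $Z_{s+k}$ is $\sigma_{s+k-l}^{\infty}$-measurable, this has expectation at most $cb$.

\smallskip\noindent\emph{Step 2: a tail bound for averages.} Call $U=F(X)-\pi^mF$ a \emph{fluctuation} if $X$ is $b$-separated and $F$ has differences at most $1/m$. For $u>0$, apply Lemma~\ref{lem} to $G=1+4mu(F-\pi^mF-u)$, for which $c=4u$. This gives
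\[
\E\,\varphi\big(1+4mu(U-u)\big)\le\varphi(1-4mu^2+2mu^2)+4mub\le e^{1-2mu^2}+4mub.
\]
Since $\varphi$ is convex, the same bound holds with $U$ replaced by any convex combination $W$ of fluctuations, whatever their joint law. Since $\varphi(1)=2$, Markov's inequality yields
\begin{equation}\label{eq:tail}
\PP(W\ge u)\le\tfrac e2\,e^{-2mu^2}+2mub.
\end{equation}

\noindent\emph{Step 3: both errors are bounded by such averages.} The functions
\[
F(z)=\sup_{f\in\HH}\Big[R(f)-\frac1m\sum_{i=1}^mg_f(z_i)\Big]\qquad\text{and}\qquad z\mapsto-\widehat{\mathfrak{R}}_z
\]
have differences at most $1/m$, because $0\le g_f\le1$. The usual symmetrization, with all $\xi_i,\xi_i'$ i.i.d.\ of law $\pi$, gives
\[
\pi^mF\le\E\sup_f\frac1m\sum_i\big(g_f(\xi_i')-g_f(\xi_i)\big)
=\E\sup_f\frac1m\sum_i\epsilon_i\big(g_f(\xi_i')-g_f(\xi_i)\big)\le2\Rad.
\]
Both
\[
W_1=\frac1k\sum_{j=1}^k\big(F(X^j)-\pi^mF\big)\qquad\text{and}\qquad W_2=\tfrac13W_1+\tfrac23\big(\Rad-\ERad\big)
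\]
are convex combinations of fluctuations. As the subsamples partition the windows,
\[
\sup_f\big[R(f)-\widehat R_n(f)\big]\le\frac1k\sum_{j=1}^kF(X^j)\le2\Rad+W_1=2\ERad+3W_2.
\]
Applying \eqref{eq:tail} to $W_1$ and to $W_2$ proves Corollary~\ref{cor:sharp}.

For the theorem, take $k=2a$, so that $b\le\beta(a-l)$. Let $u$ be the square root in \eqref{eq:one} for $i=1$, or in \eqref{eq:two} for $i=2$. If $u\ge1$ there is nothing to prove, since $R(f)\le1$. Otherwise $e^{-2mu^2}\le\delta_i'/2$, and the failure probability is at most $\frac e4\delta_i'+2m\beta(a-l)\le\delta_i$. \qed

\section{Calibration Results}\label{app:cal}
We quote two inequalities of Liu and Grigas \cite[Sections 3 and 4]{lg}, specialized to Gaussian laws. They concern a single conditional distribution and involve no sampling. Let $\Delta(x)$ and $\Delta_+(x)$ be the conditional excess SPO and SPO+ risks of a forecast at $x$. In case (i) of Corollary~\ref{cor:cal}, taking $M\ge1$ and writing $d_S>0$ for the minimal width of $S$,
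\begin{equation}\label{eq:lg1}
\Delta_+\ge\frac{(1+2\sqrt3D_S/d_S)^{1-d}}{4\sqrt{2\pi}\,e^{3(1+\gamma^2)/2}}\min\Big\{\frac{\Delta^2}{D_SM},\,\Delta\Big\}.
\end{equation}
In case (ii),
\begin{equation}\label{eq:lg2}
\Delta_+\ge\frac{(\mu/L)^{9/2}}{4(1+\gamma^2)}\,\Delta.
\end{equation}

\noindent\textbf{Proof of Corollary~\ref{cor:cal}}.
The forecast $f^*(x)$ minimizes the conditional SPO risk by linearity. It also minimizes the conditional SPO+ risk: $y$ and $2f^*(x)-y$ have the same conditional law, so the subgradient $2\big(w^*(y)-w^*(2f^*(x)-y)\big)$ has mean zero.

The SPO+ loss is $2D_S$-Lipschitz in the forecast. Hence the functions $\ell_{\spo+}(f(x),y)-\ell_{\spo+}(f^*(x),y)$ take values in $[-2D_SB,2D_SB]$, even though $y$ is unbounded. Their Rademacher complexity is $\Rad_{\spo+}$, and the one indexed by $\hat f$ has empirical mean at most zero. Apply \eqref{eq:one} to this class. With probability at least $1-\delta$, the excess risks of $\hat f$ satisfy
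\[
\E_x\Delta_+\le\frac{2C'}{\sqrt m}+4D_SB\sqrt{\frac{\log(2/\delta')}{2m}}\le C_1\sqrt{\frac{\log(1/\delta')}{m}},
\]
where $C_1$ depends only on $C'$ and $D_SB$. Since $R(\hat f)-R^*=\E_x\Delta$, part (ii) follows from \eqref{eq:lg2}. In case (i), \eqref{eq:lg1} and $\Delta_+\le2D_SB$ give $\Delta\le C_2\sqrt{\Delta_+}$ for a constant $C_2$, and Jensen's inequality finishes the proof. \qed

\section{Discussion of the Limitations}\label{app:lim}
\textbf{The reference sample}. Both complexities in Theorem~\ref{thm:main} use $m$ sample points, as in \cite{mr} and in Lemma 3 of \cite{source}, from which the theorem is derived there. One may instead use $m$ independent blocks of $a$ windows, with one sign per block and the loss averaged within each block. Our proof then applies with the odd and even block sequences in place of the $X^j$, the law of a block in place of $\pi$, and $b=\beta(a+1-l)$.

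The independent objects cannot be the individual costs, although the wording of \cite{source} might suggest this. Take $l=2$, $S=[0,1]\times\{0\}^2$ and $y_t=(s_t,\xi_t,\xi_{t-1})$, where the $s_t$ are uniform signs, the $\xi_t$ are uniform on $[0,1]$, and all are independent. Then $\beta(2)=0$ and $\omega=1$. Let $\HH$ contain all predictors that vanish unless the third coordinate of $y_{t-1}$ equals the second coordinate of $y_{t-2}$. On i.i.d.\ costs its complexity is zero. On the actual process it almost surely contains a predictor with $\widehat R_n=0$, while every predictor has $R=1/2$. Under that reading, \eqref{eq:one} would fail for $a=4$ and large $m$.

\medskip\noindent\textbf{The calibration hypotheses}. Corollary~\ref{cor:cal} has the rates of Theorems 2 and 3 of \cite{source}, but we do not claim those two statements as printed. Their proofs need a bounded surrogate loss, control of its complexity, and the distributional restrictions of \cite{lg}. Theorem 2 there assumes a complexity bound only for the SPO loss, and it is false in that form.

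To see this, take $d=l=1$, $S=[-1,1]$ and i.i.d.\ $y_t\sim\mathcal{N}(1,1)$. Then $\ell_{\spo+}(\hat y,y)=2(|y|-2\hat y\operatorname{sign}y)_+$. Fix a set $A$ with $\PP(y_t\in A)=0.01$. Let $\HH$ consist of $f^*\equiv1$ and all functions that equal $-1$ on $A$ and take values in $\{1/2,1\}$ elsewhere. Only two decision rules occur, so $\Rad=O(m^{-1/2})$.

Consider the member of the second kind that equals $1/2$ exactly at the training inputs outside $A$ that are followed by a negative cost. Compared with $f^*$, its SPO+ loss is smaller by $2$ at each such input, larger by at most $8$ at each input in $A$, and equal elsewhere. Since $2(0.99)\PP(y_t<0)>8(0.01)$, the law of large numbers gives $\hat f\ne f^*$ with probability tending to one. Every member of $\HH$ other than $f^*$ has excess SPO risk $0.02$, so the excess risk of $\hat f$ does not tend to zero.
\end{document}
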